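# Connected Team Grouping with Constant Load: A Polylogarithmic Rounding Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the team grouping problem of Tang, Yuan, Li and Wang when every team must be connected in an undirected social network. With a single task, this is the problem of packing group Steiner trees under vertex capacities. Let there be $m$ individuals and $n$ skills. If each individual may join only one team, the natural linear program (LP) has integrality gap $\Omega(\sqrt m)$, even for three skills. We prove that a constant load removes this obstacle in every network. If there is one task and each individual may join 50 teams, any fractional solution can be rounded in randomized polynomial time with a loss of only $\log^{O(1)}(mn)$. This gives a polylogarithmic approximation in quasi-polynomial time. With $k$ tasks, the gap at any constant load of at least 50 is at most $k\log^{O(1)}(mn)$, and there are instances with gap $\Omega(k)$.

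## 1. Introduction

In this paper, we ask how many teams can be formed in a networked community. In the model of Tang et al. (2016), individuals hold skills, and a task pays for each team that covers its required skills. Team members must be socially compatible, and nobody may be overloaded. We use the principal compatibility measure of that model: a team must induce a connected subgraph.

For a single task without a social network, this is the cover decomposition problem, which can be approximated within a logarithmic factor. With a network, the rounding of Tang et al. loses either the size of the largest minimal team or a factor of order $\sqrt m$. Their guarantee does not improve when individuals accept several assignments. It is natural to ask whether connectivity really makes cover decomposition polynomially worse.

An example shows the difficulty. Place the individuals on a $\sqrt m\times\sqrt m$ grid, with designers on the left side, programmers on the right side and testers on the top. Each row together with a column is a team, yet no two teams are disjoint. Once everybody accepts two assignments, there are $\sqrt m$ teams. We show that a constant load has a similar effect in every network, whatever its degrees and the number of skills.

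**Contributions:**

- For one task, we round any fractional grouping of value $\nu$ to $\nu/\log^{O(1)}(mn)$ connected teams, provided that every load limit is at least 50. Every team covers every required skill (Theorems 2 and 3).
- In this setting we obtain the approximation ratio $\mu/\log^{O(1)}(mn)$, where $1/\mu$ is the ratio available for finding one cheapest team. The ratio is $n^{-\varepsilon}/\log^{O(1)}(mn)$ in polynomial time for any fixed $\varepsilon>0$, and $1/\log^{O(1)}(mn)$ in quasi-polynomial time.
- For $k$ tasks with profits and capacities, the same method loses a further factor $k$ (Theorem 4). At constant load the LP can have gap $\Omega(k)$ (Theorem 1).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm, and Section 5 proves its two subroutines. Section 6 treats extensions and Section 7 concludes. Table 1 lists the main symbols.

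*Table 1. Symbol table.*

| Notation | Meaning |
|---|---|
| $n,m,k$ | Numbers of skills, individuals and tasks |
| $f_u$ | Load limit of individual $u$ |
| $1/\mu$ | Ratio for finding a cheapest team |
| $L$ | $\lceil\log_2(mn)\rceil+10$ |
| $\mathcal N(U)$ | Vertices outside $U$ with a neighbor in $U$ |

## 2. Related Work

Lappas et al. (2009) introduced team formation in social networks, and Tang et al. (2016) introduced the grouping problem. Without connectivity, random coloring gives logarithmic guarantees for disjoint set covers (Feige et al. 2002) and polymatroid bases (Călinescu et al. 2009). With connectivity, polylogarithmic guarantees are known for element-disjoint Steiner trees (Cheriyan and Salavatipour 2007) and connected dominating sets (Censor-Hillel et al. 2014). The former may pass freely through the terminals, and the latter rely on domination. Neither is available for arbitrary skills.

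Ordinary randomized rounding loses $m^{O(1/f)}$ at load $f$, which is polylogarithmic only when $f=\Omega(\log m/\log\log m)$. We know of no earlier polylogarithmic bound at constant load. Packing and covering of fixed colored patterns is studied by Protopapas et al. (2026).

The closest techniques come from routing terminal pairs with low congestion (Rao and Zhou 2010, Andrews 2010, Chuzhoy 2012, Chuzhoy and Li 2012, Chekuri and Ene 2013). Those algorithms serve a polylogarithmic fraction of the pairs, whereas a team must reach all skills. Our Lemma 1 is a crossbar theorem of the kind proved there, and Lemma 8 is related to integral concurrent flow (Chalermsook et al. 2012).

We also borrow the following ideas:

- well-linked decomposition (Chekuri et al. 2005);
- clustering by a potential function (Räcke 2002, Andrews 2010);
- the linkage dichotomy of Reed and Wood (2012);
- the blocking-set argument of Bodwin and Patel (2019);
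- the extraction of expanders from dense graphs (Komlós and Szemerédi 1996).

Our main contribution is the construction in Section 4.3, which succeeds for all skills simultaneously.

## 3. Problem Formulation

**Individuals. Skills. Tasks.** The $m$ individuals are the vertices of an undirected graph $G=(V,E)$. Each holds a subset of the $n$ skills. Each of the $k$ tasks $t$ requires a nonempty set of skills and pays $\lambda_t$ for every team assigned to it.

**Load.** The *load* of a family of vertex sets is the largest number of them that share a vertex. Individual $u$ may join $f_u$ teams.

**Teams.** A team for task $t$ is a connected vertex set holding all skills of $t$. Let $\mathcal C_t$ be the set of these teams. The problem is

$$
\textbf{P.1:}\quad\max\sum_t\sum_{T\in\mathcal C_t}\lambda_tx_{tT}\quad\text{subject to}\quad\sum_{t}\sum_{T\in\mathcal C_t:\,u\in T}x_{tT}\le f_u\ \ (u\in V),\qquad x_{tT}\in\mathbb Z_{\ge0}.
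$$

A team may be repeated, as in the LP of Tang et al. At constant load, deleting repetitions costs only a constant factor. Two standard examples limit what rounding can achieve.

**Theorem 1.** *(a) With load 1, one task and three skills, the LP relaxation of P.1 can have gap $\sqrt m/2$. (b) With load $f$ and $k$ tasks, it can have gap at least $k/(f+1)$.*

*Proof:* (a) In the grid of Section 1, give weight $1/2$ to the union of row $i$ and column $i$, for every $i$. Now add three vertices, each adjacent to one of the three sides, and a fourth adjacent to these three. The graph stays planar, but two disjoint teams would give it a $K_{3,3}$ minor.

(b) Take a complete network and unit profits. For each multiset of $f+1$ tasks, create an individual with a private skill required by exactly those tasks. Any $f+1$ teams share an individual. The LP can give weight $f/(f+1)$ to the minimal team of every task. $\square$

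Until Section 6, there is one task with unit profit, and $f_u=50$ for all $u$.

## 4. LP-Based Approximation Algorithm

Throughout, $C$ denotes a sufficiently large absolute constant, which may change between occurrences. An event holds *with high probability* (w.h.p.) if it fails with probability at most $2^{-CL}$. We use polynomially many such events. To *find* an object means to compute it w.h.p. in polynomial time. All auxiliary graphs have at most $2m$ vertices. Two sets *touch* if they intersect or are joined by an edge.

### 4.1. LP Relaxation

Separating the dual LP means finding a cheapest team under vertex prices. This problem, MincostTeamSelection, is node-weighted group Steiner tree. Tang et al. (2016) show that a $1/\mu$-approximation for it yields an LP solution with polynomial support and value $\nu=\Omega(\mu)\cdot OPT_{LP}$. This also holds for general load limits.

We may assume $\nu\ge1$. Draw $K=\lceil\nu\rceil$ teams independently, with probabilities proportional to this solution. By the Chernoff bound, their load is $c=O(L)$ w.h.p. It remains to reduce the load to 50.

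### 4.2. Rounding Tools

A multiset of $z$ vertices is *$\rho$-linked* if $1/z$ units of flow can be sent simultaneously between all ordered pairs of its members, with at most $\rho$ units meeting any vertex. We use the following known facts, all of which are algorithmic.

- **(F1)** If every edge cut separates demand at most $\alpha$ times its size, the demands have a fractional routing with edge congestion $O(\alpha L)$ (Linial et al. 1995).
- **(F2)** Given a multiset $Z$ and $a\ge1$, we can either show that $Z$ is $O(aL)$-linked or find a vertex partition $(A,Y,B)$, with no $A$–$B$ edge, such that $A\cup Y$ and $B\cup Y$ each contain more than $a|Y|$ members of $Z$ (Leighton and Rao 1999, Feige et al. 2008).
- **(F3)** Suppose vertex demands can be sent fractionally to a set of sinks, with at most $\alpha$ units meeting any vertex. Then the vertices of positive demand are covered by disjoint connected sets, one containing each sink, each of total demand $O(\alpha L)$ (Chen et al. 2007).
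- **(F4)** A multigraph with $N$ vertices and minimum cut $\lambda$ has $O(N^{2\alpha})$ cuts of size at most $\alpha\lambda$ (Karger 1999). It has $\lfloor\lambda/2\rfloor$ edge-disjoint spanning trees (Nash-Williams 1961).
- **(F5)** Suppose every two terminals are joined by $\kappa$ paths sharing no edge or nonterminal vertex. Then there are $\Omega(\kappa/L)$ trees, each containing all terminals, that share no edge or nonterminal vertex (Cheriyan and Salavatipour 2007).
- **(F6)** In a graph of maximum degree $d\ge1$, disjoint vertex groups of size at least $6d$ have an independent transversal. This follows from the local lemma (Moser and Tardos 2010).

We also use two elementary facts.

- **(F7)** A connected graph with degrees at most $\Delta\ge2$, vertex weights in $[0,y]$ and total weight at least $y$ has a partition into connected sets with weights in $[y,2\Delta y]$. (Repeatedly cut a lowest subtree of weight at least $y$ from a spanning tree.)
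- **(F8)** A multigraph with more than twice as many edges as vertices has a cycle of length at most $2L$. (Run breadth-first search in a subgraph of minimum degree three.)

The following two subroutines are proved in Section 5.

**Lemma 1 (Switching).** *Let $Z\neq\emptyset$ be a $\rho$-linked set in a connected graph. We can find a partition of the graph into connected* hubs*, each containing between $1$ and $(\rho L)^{O(1)}$ vertices of $Z$, with the following property. For every multigraph of maximum degree four on the hubs, we can find paths of load at most four, one for each edge, meeting the two hubs of that edge.*

**Lemma 2 (Thinning).** *Given rooted trees of load at most $c$ in a graph, we can sample in polynomial time one vertex set per tree, so that these sets have load at most four. Each set is empty, or is connected and contains the root of its tree. Each vertex of each tree belongs to that tree's set with probability at least $p=(cL)^{-O(1)}$.*

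### 4.3. Algorithm Design and Performance Analysis

Lemma 2 alone is insufficient because its failures are correlated: one tree may block every route to some skill. We therefore remove a separator whose remaining components each meet few teams, and thin those components independently. The main work is to spread many connected color classes over the separator.

**Step 1: Localize the teams.** Choose a root in every team, and apply (F2) to the roots with $a=CcL$. If it returns $(A,Y,B)$, discard the at most $c|Y|$ teams meeting $Y$ and recurse on $A$ and $B$. Each side retains more than $(a-c)|Y|$ teams. Charge the loss equally to the teams on the side with fewer teams. A team is charged $O(L)$ times, at most $c/(a-c)$ each time, so at least half the teams survive.

The resulting subgraphs are disjoint, and we treat them separately. Thus we may assume that $G$ is connected and that its $K$ roots are $\rho_0$-linked, for an integer $\rho_0$ with $c\le\rho_0=O(L^3)$. If $K\le L^C$, we output one team. So assume $K>L^C$.

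Let $c_1=c+2\rho_0$, and let $p$ be given by Lemma 2 for load $c_1$. Put

$$K_1=\frac{pK}{Cc_1L},\qquad r=\Big\lfloor\frac{K_1}{6\rho_0}\Big\rfloor .$$

Call a vertex set *narrow* if it meets at most $K_1$ teams.

**Lemma 3.** *If $|Y|\le3r$, then $G-Y$ has a* main *component that is not narrow and whose complement in $G$ is narrow.*

*Proof:* At most $K\rho_0|Y|$ ordered pairs of roots fail to share a component of $G-Y$. Hence some component contains all but $\rho_0|Y|$ roots. It entirely contains all but $(\rho_0+c)|Y|\le K_1<K/2$ teams. $\square$

**Step 2: Choose the separator.** A *state* is a pair of disjoint sets $X,Z$ such that every component of $G-X-Z$ is narrow. The members of $Z$ are *terminals*, and the components of $G-X$ are *blocks*. Start with $X=\emptyset$ and $Z=V$. From now on $a=2L$. Define

$$\Phi=a|X|+\sum_{\text{blocks }B}\psi(|Z\cap B|),\qquad\psi(z)=z\log_2(2z),\quad\psi(0)=0 .$$

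Note that $z\le\psi(z)\le Lz$ and $\psi(y+z)\ge\psi(y)+\psi(z)+\min\{y,z\}$.

**Lemma 4.** *From any state, we can either decrease $\Phi$ by at least one or establish all of the following.*

*(a) The terminals of each block are $O(L^2)$-linked within that block.*

*(b) The vertices of $X$ are joined to distinct terminals by paths of load at most two.*

*(c) In each block $B$ with $z$ terminals, where $1\le z\le r$, the terminals can each send one unit through $B$ to $\mathcal N(B)$. Each vertex of $B$ carries at most $a+1$ units, and each vertex of $\mathcal N(B)$ receives at most $z/r$.*

*Proof:* (a) Apply (F2) in the block with parameter $a+1$. If it returns a separator $Y$, move $Y$ into $X$. Both sides keep more than $a|Y|$ terminals, so $\Phi$ decreases.

(b) If the paths do not exist, the max-flow min-cut theorem gives disjoint sets $U,Y$ with $\mathcal N(U)\subseteq Y$ and

$$|X\cap(U\cup Y)|>2|Y|+|Z\cap U|.$$

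Move $X\cap U$ into $Z$, and move $Y$ into $X$. The set $X\cup Z$ does not shrink, so we still have a state. The change in $\Phi$ is at most

$$a|Y\setminus X|-a|X\cap U|+L(|X\cap U|+|Z\cap U|)=L\big(2|Y\setminus X|+|Z\cap U|-|X\cap U|\big)<0 .$$

(c) To *clear* a narrow set $U$, move $\mathcal N(U)$ into $X$ and remove the vertices of $U$ from $Z$. Every component of the new $G-X-Z$ lies in $U$ or in an old component. So clearing gives a state, and it changes $\Phi$ by at most

$$a|\mathcal N(U)\setminus X|-|Z\cap U|.\tag{1}$$

If the flow does not exist, there are disjoint $U,Y\subseteq B$ and a set $X_0\subseteq\mathcal N(B)$ with $\mathcal N(U)\subseteq Y\cup X_0$ and

$$|Z\cap(U\cup Y)|>(a+1)|Y|+|X_0|z/r .$$

Thus $|Z\cap U|>a|Y|$, and $W=Y\cup X_0\cup(Z\cap U)$ has at most $3r$ vertices. A component of $G-W$ that meets $U$ lies in $U\setminus Z$. It therefore avoids $X\cup Z$ and is narrow. So the main component misses $U$, and $U$ is narrow by Lemma 3. By (1), clearing $U$ decreases $\Phi$. $\square$

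Initially $\Phi\le Lm$, so we reach a state satisfying (a)–(c). The quantities $\Lambda_1,\dots,\Lambda_4$ below are integers of size $L^{O(1)}$ that do not depend on $K$.

**Step 3: Build a random network of units.** Apply Lemma 1 in every block $B$ that has $z\ge1$ terminals. Each hub has at most $\Lambda_1$ terminals. We give each hub $H$ a connected superset $\widehat H\subseteq B$ and a measure $\omega_H$ on the vertices of $X\cup Z$ that touch $\widehat H$.

- If $z>r$, let $\widehat H=H$, and let $\omega_H$ be counting measure on $Z\cap H$.
- If $z\le r$, reverse the flow of Lemma 4(c). Regard the flow on an edge $vx$, with $v\in B$ and $x\in X$, as demand at $v$. By (F3), the terminals lie in disjoint connected subsets of $B$ that cover all demand and have demand $O(L^2)$ each. Let $\widehat H$ be $H$ together with the subsets of its terminals. Let $\omega_H(x)$ be the flow from those subsets to $x$.

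In both cases the sets $\widehat H$ have load at most two, and each $\omega_H$ has mass at most $\Lambda_2=O(L^2\Lambda_1)$. Together, the measures of $B$ have mass $z$ and put at most $z/r$ on any vertex.

Let $d=CL^2$ and $g=2d\Lambda_2$. We now form *units*. Each unit draws $d$ vertices and has a connected *body*.

If $B$ has fewer than $g$ hubs, it forms one unit with body $B$. This unit draws independently from $\sum_H\omega_H/z$.

Otherwise, group the hubs arbitrarily into units of between $g$ and $2g$ hubs. Each draw picks a pair $(H,v)$ with probability proportional to $\omega_H(v)$, among the hubs $H$ of $B$ that have not been picked before. There are at most $dz/g=z/(2\Lambda_2)$ draws in $B$, so mass at least $z/2$ always remains. The body of a unit consists of its own hubs, the sets $\widehat H$ that it picked, and paths joining its own and picked hubs in a chain. A hub lies in at most two chains, so Lemma 1 supplies these paths.

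Finally, add to each body the paths of Lemma 4(b) that end at the unit's terminals. A unit *owns* its terminals and the starting vertices of these paths. Every vertex of $X\cup Z$ has one owner and lies in its body. Ownership does not depend on the draws, and a unit owns at most $\Lambda_3=4g\Lambda_1$ vertices. The bodies have load at most

$$1+2+4+2=9 .$$

For each draw, add an arc from the drawing unit to the owner of the drawn vertex. The two bodies touch. Given all earlier draws, an arc has a specified head with probability at most $\theta=2\Lambda_3/r$. Set

$$\delta=\frac1{8L},\qquad s=\Big\lfloor\frac{\delta}{12d\theta}\Big\rfloor=\frac K{L^{O(1)}} .$$

For a set $U$ of units, call an arc with tail in $U$ *wasted* if its head is in $U$ or is the head of an earlier arc with tail in $U$.

**Lemma 5.** *W.h.p., every set $U$ of at most $s$ units has at most $\delta d|U|$ wasted arcs.*

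*Proof:* Each of the $d|U|$ arcs is wasted with conditional probability at most $(d+1)s\theta\le\delta/6$. So $U$ fails with probability at most $(e/6)^{\delta d|U|}\le2^{-CL|U|}$. Sum over all $U$. $\square$

**Step 4: Find cores and drain the other units into them.** Let $e(U)$ count the arcs with both ends in $U$. Suppose a nonempty set $U$ of units, none yet in a core, has $e(U)\ge d|U|/4$. Starting from $J=U$, apply (F2) with parameter $3L$ to all vertices of the undirected graph induced on $J$.

Suppose it returns $(A,Y,B)$, and let $\alpha\le\beta$ be the sizes of $A\cup Y$ and $B\cup Y$. Then $|Y|<\alpha/(3L)$ and $\alpha\le2|J|/3$. Since $(2/3)^{1/L}\le1-1/(3L)$,

$$\alpha^{1+1/L}+\beta^{1+1/L}\le|J|^{1/L}\Big(|J|+|Y|-\frac{\alpha}{3L}\Big)\le|J|^{1+1/L}.$$

We can therefore replace $J$ by one of these two proper subsets without decreasing $e(J)/|J|^{1+1/L}$.

We end with an $O(L^2)$-linked set $J$ that has $e(J)\ge d|J|/8$. By Lemma 5, $|J|>s$. Declare $J$ a *core*, and repeat as long as such a set $U$ exists.

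Let $U_1$ be the set of remaining units. Let $U_{j+1}$ consist of the members of $U_j$ with more than $d/2$ arcs into $U_j$. A nonempty $U_j$ has $e(U_j)<d|U_j|/4$, so $|U_{j+1}|<|U_j|/2$. Hence $U_{L+1}=\emptyset$. Each unit of $U_j\setminus U_{j+1}$ independently chooses a uniformly random one of its arcs leaving $U_j$. Following these choices, every unit *drains* to a core unit. A core unit drains to itself.

**Lemma 6.** *Any set of $s$ units, fixed independently of these choices, drains w.h.p. to at least $s/2$ distinct core units.*

*Proof:* Put a token on each unit of the set. For $j=L,\dots,1$, move the tokens in $U_j$ along the chosen arcs, and merge tokens that coincide.

Before a move, the occupied set has at most $\delta ds$ wasted arcs. Each moving token makes a fresh choice among at least $d/2$ arcs. Thus at most $2\delta s$ tokens use wasted arcs in expectation, and at most $4\delta s$ do so w.h.p. All other tokens end on distinct units. The total loss is at most $4\delta sL=s/2$. $\square$

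**Step 5: Color and connect the cores.** Apply Lemma 1 to the graph of each core, and call its hubs *stations*. A station has at most $\Lambda_4$ units. Make each station a *port* independently with probability $1/2$. W.h.p., every core has at least $w=\lfloor s/(3\Lambda_4)\rfloor$ ports. In each port, choose one terminal owned by one of its units.

Suppose the chosen terminals of two cores are separated in $G$ by a set $Y$ with $|Y|<w/(a+1)$. The main component of $G-Y$ misses the chosen terminals of one of these cores. The union $U$ of the other components is narrow and contains at least $w-|Y|>a|Y|$ terminals. Clear $U$ and return to Step 2. By (1), this happens at most $Lm$ times.

Otherwise, add for each core $J$ a new vertex $t_J$ adjacent to its chosen terminals. Menger's theorem and (F5) give

$$N=\lfloor w/(CL^2)\rfloor=K/L^{O(1)}$$

trees that contain every $t_J$ and are disjoint within $G$. If there is only one core, use $N$ edges at $t_J$ as the trees.

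Give a port color $i$ if its edge to $t_J$ belongs to tree $i$. Give every station that is not a port an independent uniform color in $\{1,\dots,N\}$. In each core, join the stations of each color in a chain, using Lemma 1. Let $S_i$ consist of:

- the vertices of $G$ in tree $i$;
- the bodies of the units on the chain paths of color $i$;
- the bodies of the units that drain to a station of color $i$.

The set $S_i$ is connected. Indeed, the bodies of color $i$ at a core $J$ form a connected set containing all neighbors of $t_J$ in tree $i$, so this set replaces $t_J$. A unit serves at most five colors, so the sets $S_i$ have load at most $5\cdot9+1=46$.

**Step 6: Attach the skills.** A component of $G-X-Z$ contains at most $K/2$ roots. Hence at least half of the flow leaving each root in Step 1 reaches $X\cup Z$. By flow integrality, the roots have paths to $X\cup Z$ of load at most $2\rho_0$. Stop each path at its first vertex in $X\cup Z$, and add it to its team. The teams now have load at most $c_1$, and each component of $G-X-Z$ still meets at most $K_1$ of them.

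For each team $T$, each component of $G[T]-X-Z$ has a neighbor in $T\cap(X\cup Z)$. Choose one as its *anchor*, and root a spanning tree of the component next to the anchor. Apply Lemma 2 to these trees, independently in each component of $G-X-Z$. Add an output set to $S_i$ if the owner of its anchor drains to a station of color $i$. The sets $S_i$ remain connected, and their load is at most 50.

**Putting It All Together.**

**Theorem 2.** *Given $K$ connected teams for one task with load $O(L)$, we can find $K/L^{O(1)}$ connected teams for that task with load at most 50.*

*Proof:* It remains to show that every $S_i$ covers the task. Fix a required skill and choose a holder $v_T$ in every team $T$. Call $T$ *successful* if $v_T$ belongs to the output set of the tree of $T$ that contains it. If $v_T\in X\cup Z$, call $T$ successful with anchor $v_T$.

The expected number of successful teams is at least $pK$. Different components of $G-X-Z$ contribute independently, and each contributes at most $K_1\le pK/(CL)$. So w.h.p. at least $pK/2$ teams are successful.

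A vertex is an anchor for at most $c_1$ teams. The successful teams therefore have at least $pK/(2c_1)\ge r$ distinct anchors, with at least $r/\Lambda_3\ge s$ distinct owners. Thinning is independent of the draining choices. By Lemma 6, these owners drain to at least $s/2$ core units, and hence to at least $w$ stations.

Each of these stations, independently with probability $1/(2N)$, is not a port and has color $i$. In that case $S_i$ holds the skill. The probability that this happens for none of them is at most $e^{-w/(2N)}\le2^{-CL}$.

To account for returns to Step 2, let every attempt make all its random choices in advance, using fresh randomness. A union bound over attempts, skills and colors finishes the proof. $\square$

Node-weighted group Steiner tree reduces to directed Steiner tree. That problem has a $j^{O(1)}n^{1/j}$-approximation in time $(mn)^{O(j)}$ (Charikar et al. 1999). Section 4.1 now gives the following.

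**Corollary 1.** *For one task and load 50, the LP has integrality gap $L^{O(1)}$, and P.1 has a randomized approximation algorithm with ratio $\mu/L^{O(1)}$. The ratio is $n^{-\varepsilon}/L^{O(1)}$ in polynomial time for every fixed $\varepsilon>0$, and $1/L^{O(1)}$ in quasi-polynomial time.*

Only the LP step needs quasi-polynomial time. Belgi and Nutov (2026) give conditional superpolylogarithmic hardness for its separation problem.

## 5. Proofs of the Two Subroutines

Notation other than $L$ and $m$ is local to this section. Both subroutines follow from one statement about graphs of bounded degree.

**Proposition 1.** *Let $G$ be connected with degrees at most $\Delta\ge2$. Let $Z$ be a set of at least three terminals, and let $q\ge1$. For some $\Lambda=(\Delta qL)^{O(1)}$, we can find one of the following.*

*(i) A cut of at most $\Lambda$ edges with at most $2|Z|/3$ terminals on each side.*

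*(ii) A partition into connected* cells*, each with at most $\Lambda$ boundary edges and at most $2|Z|/3$ terminals. Each edge $e$ between cells has a* footprint *$F(e)$, a set of cells that includes the two it joins. Each cell belongs to at most $\Lambda$ footprints.*

*In case (ii), the following also holds. Let $E_1,E_2,\dots$ be sets of edges between cells, and suppose each cell belongs to at most $q$ of the sets $F(E_i)=\bigcup_{e\in E_i}F(e)$. Then we can find vertex sets $B_i$ of load at most four, with $B_i$ inside the cells of $F(E_i)$. Any two distinct cells joined by a path of $E_i$-edges in the graph of cells are met by one component of $G[B_i]$.*

### 5.1. Two Auxiliary Lemmas

**Lemma 7.** *For $t\ge2$, put $\sigma(t)=4tL$ and $d(t)=Ct^3L$. In a simple graph of average degree at least $d(t)$, we can find $t$ disjoint, connected, pairwise adjacent sets. Each has at most $3\sigma(t)$ vertices and contains a path on $2\sigma(t)$ vertices.*

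*Proof:* Write $d=d(t)$ and $\sigma=\sigma(t)$. Pass to a subgraph with $N$ vertices and minimum degree at least $d/2$. Put each vertex in a set $A$ with probability $20t/d$. With constant probability, $|A|\le40tN/d$ and at least $N/2$ vertices outside $A$ have $t$ neighbors in $A$. Repeat until this holds.

Scan these vertices $v$ while building a graph $F$ on $A$. Fix $t$ neighbors of $v$ in $A$. Try to join all their pairs greedily by paths in $F$ of length less than $2L$, so as to form a subdivided clique. If a pair fails, add it to $F$ as an edge $e$, represented by the two-edge path through $v$, and go on to the next vertex. At that moment, every earlier path of length less than $2L$ between the ends of $e$ meets a set $Y_e$ of at most $y=t^2L$ other vertices.

To bound the size of $F$, sample each vertex of $A$ with probability $1/(2y)$. Keep $e$ if both its ends are sampled and no vertex of $Y_e$ is. This has probability at least $1/(8y^2)$. The kept edges contain no cycle of length at most $2L$, as one sees by considering its latest edge. By (F8), $|E(F)|/(8y^2)\le|A|/y$. Thus $|E(F)|\le8y|A|<N/2$, and some attempt succeeds.

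We obtain a subdivided $K_t$ with paths of length less than $4L$. Giving each path to one of its ends yields $t$ sets of size at most $\sigma$. Since $d/2>3t\sigma$, we can greedily attach to each set a new path on $2\sigma$ vertices. $\square$

**Lemma 8.** *Let $Q$ be a $CqL^3$-edge-connected multigraph with at most $m$ edges. We can find a multigraph $H$ on its vertices and, for each edge of $H$, $q$ paths in $Q$ joining its ends. All these paths are edge-disjoint. Every cut of $Q$ is at most $(qL)^{O(1)}$ times as large as the same cut of $H$.*

*Proof:* We use the following *peeling* observation. In a multigraph with at most $N$ vertices and more than $2rN$ edges, some edge has $r$ edge-disjoint paths of length less than $2L$ between its ends. To see this, remove $r$ successive maximal edge sets with no cycle of length at most $2L$. By (F8) an edge remains, and each removed set contains a path for it. For a loop, the paths are trivial.

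Split the edges of $Q$ randomly into $Q_1$ and $Q_2$. By (F4) and the Chernoff bound, each gets a third of every cut w.h.p. Thus $Q_1$ has $CqL^3$ edge-disjoint spanning trees.

*A thick path.* Let $q_1=C_1qL$, where $C_1$ is a large even constant. Initially all vertices are live. In a round that starts with $N\ge2$ live vertices, take $y=24q_1L$ unused spanning trees. In each, pair all but at most one of the live vertices by edge-disjoint paths. The pairs form a multigraph with at least $yN/3$ edges and degrees at most $y$.

While this multigraph has more than $2q_1N$ edges, peel to find an edge $uv$ with $q_1$ short paths. Record $uv$, and delete the edges of these paths and the vertex $u$, which is no longer live. Each such step deletes at most $2y$ edges, so the round has at least $N/12$ steps.

After $O(L)$ rounds, which use $O(qL^3)$ trees, the recorded edges form a spanning tree. Listing its vertices in depth-first order gives an auxiliary Hamiltonian path $P$. Each edge of $P$ is represented by $q_1/2$ paths in $Q_1$, and all of these are edge-disjoint.

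*Detours.* Call the edges of $Q_2$ *chords*, and let $r=C_2qL^2$ for a large constant $C_2$. We give every chord $r$ *detours*. These are walks in $P+Q_2$ between its ends, each using fewer than $2L$ chords, and no two sharing a chord.

Consider a round that starts with $M$ unserved chords. If $M\le24r$, route all their detours along $P$. Otherwise, list their $2M$ ends in order along $P$ and cut the list into groups of $24r$, the last possibly smaller. The chords form a multigraph on at most $M/(8r)$ groups.

Call a chord *full* once the detours of $8rL$ chords have used it in this round. At most $M/4$ chords become full. While more than $M/4$ of the $M$ chords are neither served nor full, peel among them to serve one more. Within a group, detours move along $P$.

Each round halves $M$, and different groups span edge-disjoint intervals of $P$. Hence, over all rounds, each edge of $P+Q_2$ is used by the detours of at most $\Lambda_0=O(r^2L^2)$ chords.

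*Sampling.* Let $H$ consist of $P$ and of each chord independently with probability $1/\Lambda_0$. At most $m^j$ cuts contain exactly $j$ edges of $P$. So w.h.p., for every $j$, each such cut with $x\ge C\Lambda_0Lj$ chords keeps at least $x/(2\Lambda_0)$ of them. This proves the claim about cuts.

W.h.p., each edge is used by the detours of at most $h=O(L)$ sampled chords. Divide the detours of each sampled chord into $q$ equal groups. A detour shares a chord with at most $2Lh$ others. By (F6), we can choose one detour from each group so that no chord is shared. Shorten the chosen detours to paths. Each edge of $P$ is now needed at most $q(h+1)\le q_1/2$ times, and we replace each use by its own path in $Q_1$. $\square$

### 5.2. Proof of Proposition 1

Call a quantity *small* if it is $(\Delta qL)^{O(1)}$. Define, in order,

$$t=C\Delta^2qL^4,\quad\sigma=\sigma(t),\quad d=d(t),\quad\eta=\frac1{4d},\quad\kappa=8\Delta d,$$

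$$w=\kappa^4d(\kappa),\quad b'=2\Delta w/\eta,\quad b=2\Delta wb',\quad B=2\Delta b,\quad D=\kappa b .$$

**Clusters.** We maintain a partition into connected *clusters*, starting from singletons. The *weight* $\operatorname{wt}(v)$ is the number of edges at $v$ that leave its cluster. Every cluster has weight at most $D$ and at most $|Z|/3$ terminals. The potential is

$$\sum_S\phi(\operatorname{wt}(S)),\qquad\phi(x)=x-\eta\min\{x,b\}.$$

Each improvement below creates sets with at most $D$ boundary edges and at most $2|Z|/3$ terminals. If one has more than $|Z|/3$ terminals, we have outcome (i). Otherwise we split the sets into components, which does not raise the potential, and start again. The potential is a nonnegative multiple of $\eta$, so there are polynomially many improvements.

Suppose two clusters of weights $x,y\le D/2$ are joined by $e\ge1$ edges. Merging them changes the potential by at most $-e+\eta\min\{x,y,b\}$, and decreases it whenever $x+y\le b$. So we may assume that every such pair satisfies

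$$x+y>b\qquad\text{and}\qquad e\le\eta\min\{x,y,b\}.\tag{2}$$

**Classes.** A cluster of weight less than $2b$ is a single *class*. Use (F7) to divide every other cluster $S$ into $j\le\kappa$ connected classes with weights in $[b,B]$. Divide each of these into connected *parts* with weights in $[b',2\Delta b']$. Each class has at least $w$ parts. Choose a representative vertex in every part.

Suppose a cut of $G[S]$ with $e<\Delta w$ edges separates two parts. Both sides have weight at least $b'$, and one has weight at least $b$. Splitting $S$ then changes the potential by at most $2e-\eta b'<0$, and neither new set is heavier than $S$. So we may assume there is no such cut.

Consequently, after deleting fewer than $w$ vertices from $S$, all untouched parts lie in one component. By Menger's theorem, any two sets of $i\le w$ representatives are joined by $i$ disjoint paths in $S$.

We now enlarge the classes of $S$ to pairwise touching connected subsets of $S$ with load at most four. For every pair of classes, take a *linkage* of $w$ disjoint paths between their representatives. There are two cases.

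- Every two linkages have at most $w^2/\kappa^4$ intersecting pairs of paths. Then a random choice of one path per linkage is disjoint with probability at least $1/2$. Add each chosen path to one of its two classes.
- The bipartite intersection graph of some two linkages has average degree greater than $w/\kappa^4=d(\kappa)$. Lemma 7 gives $j$ pairwise touching connected unions of paths, of load at most two. Each contains a path of the first linkage, and hence its own representative. Join these $j$ representatives by disjoint paths to one representative in each class. Enlarge each class by its path and the corresponding union. The load is at most $1+1+2$.

Define a multigraph $\Gamma$ on the classes. Its *outer* edges are the edges of $G$ between clusters. Within a cluster of $j$ classes, add $\lceil2B/j\rceil$ *inner* edges between every two classes. Adjacent classes have touching enlargements. The degree of a class is at most $4B$, and at most $8\Delta$ times its weight. Moreover:

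$(\ast)$ A set of at most half the classes of a cluster is joined to the others by at least as many inner edges as its weight.

**Sites.** While the unused classes contain a simple subgraph of minimum degree $d$, apply Lemma 7. Call the $t$ resulting sets the *slots* of a new *site*. We claim that every set $U$ of leftover classes satisfies

$$|\partial_\Gamma U|\ge\operatorname{wt}(U)/3,\tag{3}$$

where $\partial_\Gamma U$ is the set of edges leaving $U$.

Let $U_1$ consist of the members of $U$ in clusters of weight greater than $D/2$, and let $U_2=U\setminus U_1$. Such a cluster has more than $2d$ classes, of which at most $d$ are left over. By $(\ast)$, at least $\operatorname{wt}(U_1)$ inner edges leave $U$.

The simple graph on $U_2$ has an orientation with out-degrees less than $d$. By (2), at most $d\eta\operatorname{wt}(U_2)=\operatorname{wt}(U_2)/4$ outer edges lie within $U_2$. So at least $\operatorname{wt}(U_2)/2-\operatorname{wt}(U_1)$ outer edges leave $U$. Thus $|\partial_\Gamma U|\ge\max\{\operatorname{wt}(U_1),\operatorname{wt}(U_2)/2\}$, which proves (3).

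By (3), a site exists, and the leftover classes can send their weights to the sites with at most three units per edge. Apply (F3), with the classes in slots as sinks, to absorb all leftover classes into the slots. Each slot remains connected and has weight $O(\sigma BL)$. It is incident with at most $\delta=O(\Delta^2\sigma bL)$ edges.

By (2), no two classes of weight at most $b/2$ are adjacent. Since each slot contains a path on $2\sigma$ classes, every site has weight at least $t\sigma b/2$.

Suppose a cut between sites has $x<t\sigma b/6$ edges in $\Gamma$. In each cluster, move the minority of its classes to the other side. By $(\ast)$, this moves weight at most $x$ and gives a cut of $G$ with at most $x$ edges. Both sides still have weight greater than $2x$. As $\phi(y)\ge y/2$, merging the side with at most $|Z|/2$ terminals into one set is an improvement. So we may assume that every cut between sites has at least $t\sigma b/6$ edges.

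**Links.** Scan the edges between sites, marking each with probability $1/(16\delta)$. Keep a marked edge if no earlier marked edge shares a slot with it. Let $Q$ be the resulting multigraph on the sites. Each slot meets at most one edge of $Q$. Hence $Q$ has degrees at most $t$ and at most $m$ edges.

Fix a cut with $x$ edges. The number of its edges that share a slot with a marked edge is at most a sum of independent variables in $[0,2\delta]$ with total mean at most $x/8$. It is therefore less than $x/2$, except with probability $e^{-\Omega(x/\delta)}$.

Each cut edge that is unblocked when scanned is kept on a fresh coin toss. So $Q$ keeps at least $x/(64\delta)$ edges of the cut, again except with probability $e^{-\Omega(x/\delta)}$. By (F4), this holds for all cuts w.h.p. By the choice of $t$, Lemma 8 applies to $Q$. Let $H$ be the graph it gives.

The *region* of a site is the union of the clusters that have a class in it. A region is connected and consists of a small number of clusters. A cluster lies in at most $\kappa$ regions.

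To *lift* a connected subgraph of $Q$ with at least one edge, take the enlarged classes of all slots at the ends of its edges. The lift is connected, lies in the regions of its sites, and meets each of them. Lifts of edge-disjoint subgraphs have load at most four.

**Cells.** Choose a maximal family of sites with disjoint regions. Every other region meets a chosen one. So each cluster outside the chosen regions can send one unit to a chosen region, within one of its own regions, and the total congestion is small. Contract the clusters and the chosen regions, and apply (F3).

We obtain connected cells. Each consists of a small number of clusters and contains one chosen region. Suppose a cell has more than $2|Z|/3$ terminals. Then some union of its clusters has between $|Z|/3$ and $2|Z|/3$ terminals, and we have outcome (i).

Otherwise, for each edge $e$ between two cells, create a unit demand between their chosen sites. If a cut between sites separates this demand, then it contains an edge of $\Gamma$ among the classes of these two cells. Cells have small boundaries, so each cut separates at most a small multiple of its size in $\Gamma$. The same then holds in $Q$ and in $H$. By (F1) and independent rounding, the demands have paths $R(e)$ in $H$ with small edge congestion.

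Consider the $q$ paths in $Q$ that represent each edge of $R(e)$. Let $F(e)$ consist of all cells that meet the region of a site on one of these paths. A cell meets a small number of regions, and a site lies on at most $t$ representing paths. So each cell lies in a small number of footprints.

Finally, given the sets $E_i$, let $H_i=\bigcup_{e\in E_i}R(e)$. An edge of $H$ belongs to at most $q$ of the graphs $H_i$, because the corresponding sets $F(E_i)$ have a common cell. Give each use its own representing path. This produces edge-disjoint subgraphs of $Q$. Let $B_i$ be the union of the lifts of the components of the $i$th subgraph. $\square$

### 5.3. Proof of Lemma 1

Let every vertex of $Z$ draw $CL$ independent paths from its outgoing flow. Their destinations are uniform in $Z$. W.h.p., these paths have load $O(\rho L)$, and every $S\subseteq Z$ with $|S|\le|Z|/2$ starts at least $|S|$ paths that end outside $S$.

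Their union $G'$ is therefore connected and has degrees $O(\rho L)$. A cut of $j$ edges in $G'$ has $O(\rho Lj)$ terminals on one side.

Apply Proposition 1 to $G'$ with $q=CL$, and put $g=C\rho L^2\Lambda$. If $|Z|\le g$, use a single hub. This covers outcome (i) and the case $|Z|<3$. Otherwise, every cell has $O(\rho L\Lambda)\le g$ terminals. By (F7), we can group the cells into connected hubs with between $g$ and $2\Lambda g$ terminals. Extend the hubs to a connected partition of the whole graph.

Given a multigraph of maximum degree four on the hubs, spread the unit demand of each edge uniformly over the pairs of terminals of its two hubs. Each terminal has demand at most $4/g$. By (F1), the demands can be routed in $G'$ with edge congestion $O(\rho L^2/g)\le1/\Lambda$.

Draw one path for each demand, and let $E_i$ be the set of edges between cells on the $i$th path. Each cell lies in at most one set $F(E_i)$ in expectation, and in at most $q$ w.h.p. The sets $B_i$ contain the required paths. $\square$

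### 5.4. Proof of Lemma 2

In each tree, join every nonleaf vertex to a child with the largest subtree by a *heavy* edge. Deleting the other edges cuts each root-to-vertex path into at most $L$ heavy segments. The graph $G'$ formed by all tree vertices and all heavy edges has degrees at most $2c$.

Decompose the components of $G'$ recursively into *pieces*. Apply Proposition 1 to a piece, with all its vertices as terminals and $q=CL$. In outcome (ii), its children are the cells. In outcome (i), they are the components of the two sides, and every cut edge has all children as its footprint. Split a two-vertex piece as in outcome (i). The depth is $O(L)$.

For a piece, let $E_i$ be the set of heavy edges of tree $i$ between its children. Say that tree $i$ is *present* in the children that belong to $F(E_i)$. At most $c\Lambda$ trees are present in any piece.

Activate each tree independently with probability $p_0=1/(Cc\Lambda L^2)$. W.h.p., at most $q$ active trees are present in each piece. If this event or any earlier construction fails, output empty sets. Otherwise process the pieces from the top.

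- If exactly one active tree is present, give it the whole piece and stop.
- If several active trees are present, stop.
- If none is present and the piece has children, process the children. In outcome (ii), first give the active trees their sets $B_i$.
- If none is present and the piece is a single vertex, give it to the active tree containing it, if there is exactly one.

Processing stops in every child that meets a set $B_i$. A child given wholly to one tree meets no other tree's set $B_j$. So the load is at most four.

Fix an active tree $i$. Call a vertex *clear* if no other active tree contains it or is present in a piece containing it. We claim that if both ends of a heavy segment of tree $i$ are clear, then the vertices given to $i$ connect them.

Follow the pieces that contain the segment. If $i$ receives one of them whole, the claim holds. Otherwise we reach a piece whose children split the segment. In outcome (i), tree $i$ is the only active tree present in each child, so it receives them all. In outcome (ii), it receives the cells of both ends, and $B_i$ joins them if they differ. This proves the claim.

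A root-to-vertex path has at most $2L$ segment ends, and each can be spoiled by $O(c\Lambda L)$ trees. Given that $i$ is active, all these ends are clear with probability at least $3/4$. The remaining edges of the path then join consecutive segments. For each tree, output the component containing its root in the subgraph induced by the vertices given to it, or the empty set if it was not given its root. The lemma holds with $p=p_0/2$. $\square$

## 6. Extensions

### 6.1. Incorporation of Heterogeneous Load Limits

**Theorem 3.** *For one task and arbitrary integer limits $f_u\ge50$, a feasible LP solution of value $\nu$ with polynomial support can be rounded to $\nu/L^{O(1)}$ teams that respect all limits. Corollary 1 therefore holds for these limits.*

*Proof:* Pass to a basic solution on the same support with no smaller value. It has at most $m$ positive variables. If its value is at least $2m$, rounding down keeps half of it.

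Otherwise we may cap every $f_u$ at $100m$. Replace $u$ by $\lfloor f_u/50\rfloor$ copies with the same skills, adjacent to all copies of its neighbors. Sample teams as in Section 4.1, and replace each member by a random copy. Each copy has expected load $O(1)$, and the new network has $O(m^2)$ vertices. Apply Theorem 2 and identify the copies. $\square$

### 6.2. Incorporation of Several Tasks and Task Capacities

**Theorem 4.** *Suppose there are $k$ tasks, task $t$ may be performed at most $g_t\in\mathbb Z_{\ge0}\cup\{\infty\}$ times, and all $f_u\ge50$. Then the LP has integrality gap at most $kL^{O(1)}$, and there is a randomized approximation algorithm with ratio $\mu/(kL^{O(1)})$.*

*Proof:* Let $\nu_t$ be the largest fractional number of teams for task $t$ alone. The LP optimum is at most $\sum_t\lambda_t\min\{g_t,\nu_t\}$. Apply Theorem 3 to each task, keep at most $g_t$ of its teams, and return the most profitable of the $k$ solutions. $\square$

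## 7. Conclusion

For one task and load limits of at least 50, the team grouping LP is accurate up to a polylogarithmic factor in every undirected social network. Forming many connected teams is then no harder to approximate, up to that factor, than forming one cheap team. We have not optimized the constant or the exponent. The corresponding LP bound is false at load 1, and our proof leaves loads 2 through 49 open. It also does not address compatibility measured by diameter.

## References

- Andrews M (2010) Approximation algorithms for the edge-disjoint paths problem via Räcke decompositions. *FOCS*.
- Belgi A, Nutov Z (2026) Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515.
- Bodwin G, Patel S (2019) A trivial yet optimal solution to vertex fault tolerant spanners. *PODC*.
- Călinescu G, Chekuri C, Vondrák J (2009) Disjoint bases in a polymatroid. *Random Structures Algorithms* 35.
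- Censor-Hillel K, Ghaffari M, Kuhn F (2014) A new perspective on vertex connectivity. *SODA*.
- Chalermsook P, Chuzhoy J, Ene A, Li S (2012) Approximation algorithms and hardness of integral concurrent flow. *STOC*.
- Charikar M, Chekuri C, Cheung T, Dai Z, Goel A, Guha S, Li M (1999) Approximation algorithms for directed Steiner problems. *J. Algorithms* 33.
- Chekuri C, Ene A (2013) Poly-logarithmic approximation for maximum node disjoint paths with constant congestion. *SODA*.
- Chekuri C, Khanna S, Shepherd FB (2005) Multicommodity flow, well-linked terminals, and routing problems. *STOC*.
- Chen J, Kleinberg R, Lovász L, Rajaraman R, Sundaram R, Vetta A (2007) (Almost) tight bounds and existence theorems for single-commodity confluent flows. *J. ACM* 54.
- Cheriyan J, Salavatipour M (2007) Packing element-disjoint Steiner trees. *ACM Trans. Algorithms* 3.
- Chuzhoy J (2012) Routing in undirected graphs with constant congestion. *STOC*.
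- Chuzhoy J, Li S (2012) A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *FOCS*.
- Feige U, Hajiaghayi M, Lee JR (2008) Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.* 38.
- Feige U, Halldórsson M, Kortsarz G, Srinivasan A (2002) Approximating the domatic number. *SIAM J. Comput.* 32.
- Karger D (1999) Random sampling in cut, flow, and network design problems. *Math. Oper. Res.* 24.
- Komlós J, Szemerédi E (1996) Topological cliques in graphs II. *Combin. Probab. Comput.* 5.
- Lappas T, Liu K, Terzi E (2009) Finding a team of experts in social networks. *KDD*.
- Leighton T, Rao S (1999) Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46.
- Linial N, London E, Rabinovich Y (1995) The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15.
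- Moser R, Tardos G (2010) A constructive proof of the general Lovász local lemma. *J. ACM* 57.
- Nash-Williams CStJA (1961) Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.* 36.
- Protopapas E, Thilikos DM, Wiederrecht S (2026) The Erdős–Pósa property for colorful minors. arXiv:2609.04956.
- Räcke H (2002) Minimizing congestion in general networks. *FOCS*.
- Rao S, Zhou S (2010) Edge disjoint paths in moderately connected graphs. *SIAM J. Comput.* 39.
- Reed B, Wood D (2012) Polynomial treewidth forces a large grid-like-minor. *European J. Combin.* 33.
- Tang S, Yuan J, Li T, Wang Y (2016) Profit-driven team grouping in social networks. arXiv:1605.03205.
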